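# Second-Order Stationarity of the Two-Directions Method: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the theorem of Hallak and Teboulle that every limit point of their Two-Directions method, for smooth minimization over a closed convex set, is second-order stationary. The claim is false: it fails for a cubic polynomial on the unit square. We show that it becomes true, under the original assumptions (a Lipschitz Hessian and a closed first-order map with sufficient decrease), if the direction subproblem is also solved for a slowly growing list of tolerances. The proof is short and rests on one Taylor inequality. For the unmodified method, the same argument proves the other assertions of the theorem, the convergence rate with a corrected constant, and second-order stationarity of limit points at which the feasible set is locally polyhedral and strict complementarity holds.

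**Keywords:** feasible direction methods, second-order stationary points, convex constraints, convergence analysis.

## 1 Introduction

This paper concerns the computation of second-order stationary points of the problem

$$\inf\{f(\mathbf{x}) : \mathbf{x}\in C\}, \tag{P}$$

where:

- $f:\mathbb{R}^n\to\mathbb{R}$ is of class $C^2$;
- $C$ is a nonempty closed convex subset of $\mathbb{R}^n$;
- the optimal value $f_*$ is finite.

The *Two-Directions (TD)* method of Hallak and Teboulle [2] takes the better of a first-order step and a line search along a feasible direction of least curvature. A related scheme for unconstrained problems appears in [1]. The main result, [2, Theorem 4.1], asserts that (i) the function values do not increase, (ii) a first-order measure $S$ and a second-order measure $Q$ tend to zero, and (iii) all accumulation points are second-order stationary. The proof of (iii) relies on the continuity of $Q$, stated in [2, Lemma 4.3].[^1]

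The closest work to ours is by Nouiehed, Lee and Razaviyayn [4]. They show that this same measure can be discontinuous [4, Remark 2.4]. This invalidates the proof of (iii), although it does not determine how the TD iterates behave. They also introduce a positive tolerance in the descent constraint of the direction subproblem, and obtain second-order stationary limit points for a Frank–Wolfe method that tunes this tolerance adaptively. Besides a Lipschitz Hessian, their analysis assumes a Lipschitz gradient, bounded derivatives along the iterates, and a uniform positive lower bound on $Q$ at strict saddle points [4, Assumptions 5.1 and 5.2].

Our goal is a simple proof of [2, Theorem 4.1]. **Assertion (iii) is false as stated, so we prove a corrected theorem.** Under the assumptions of [2], we obtain the following.

- For the TD method, (i) and (ii) hold, and accumulation points are first-order stationary (Theorem 4.1). They need not be second-order stationary (Example 5.1).
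- For a *relaxed* TD method, which repeats the second-order step for a growing list of tolerances, all three assertions hold with no further assumption (Theorem 4.1).
- For the TD method itself, (iii) holds at points where $C$ is locally polyhedral and strict complementarity holds (Corollary 4.1). Neither condition can be dropped (Examples 5.1 and 5.2).
- For both methods, the rate in [2, Theorem 4.2] holds when the search radius $r$ is at most one. For general $r$, one term needs a factor $r^2$ (Theorem 4.2 and Example 5.3).

The idea of using a tolerance is due to [4]. The simplification here is to keep both the tolerance and the trial step-size *fixed* while passing to the limit along the iterates. This removes the need for continuity of $Q$, for the auxiliary minimization and case analysis of [2, Lemmas 4.4 and 4.5], and for the adaptive tuning and extra assumptions of [4].

**Paper Outline.** Section 2 fixes the notation and Section 3 describes both methods. Section 4 contains the convergence proofs. Section 5 discusses the cost of the relaxation and gives the counterexamples.

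[^1]: Statement numbers refer to the preprint of [2], which is the version examined here. The abstract of the journal version announces the same result on limit points.

## 2 Preliminaries

We use the Euclidean norm and the induced matrix norm. Write $f'(\mathbf{x};\mathbf{d})=\langle\nabla f(\mathbf{x}),\mathbf{d}\rangle$ and $f''(\mathbf{x};\mathbf{d})=\langle\mathbf{d},\nabla^2f(\mathbf{x})\mathbf{d}\rangle$. A direction $\mathbf{d}$ is *feasible* at $\mathbf{x}\in C$ if $\mathbf{x}+\mathbf{d}\in C$, and *critical* if in addition $f'(\mathbf{x};\mathbf{d})=0$.

**Definition 2.1** (Stationary points)**.** A point $\mathbf{x}\in C$ is an *(FO) point* if $f'(\mathbf{x};\mathbf{d})\ge0$ for all feasible $\mathbf{d}$. It is an *(SO) point* if, moreover, $f''(\mathbf{x};\mathbf{d})\ge0$ for all critical $\mathbf{d}$.

By convexity of $C$ and homogeneity in $\mathbf{d}$, it suffices to check these conditions for sufficiently short directions.

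Fix a radius $r>0$. For $\mathbf{x}\in C$ and a tolerance $\delta\ge0$, put

$$A_\delta(\mathbf{x})=\{\mathbf{d} : \mathbf{x}+\mathbf{d}\in C,\ \|\mathbf{d}\|\le r,\ f'(\mathbf{x};\mathbf{d})\le\delta\}.$$

This set is compact and contains $\mathbf{0}$.

## 3 A Two-Directions Method with Tolerances

### 3.1 First-Order Based Oracle

As in [2], the first-order step is a closed map in the sense of Zangwill [5].

**Definition 3.1** (FOBO)**.** A *first-order based oracle (FOBO)* is a point-to-set map $\mathcal{M}$ from $C$ to $C$, with nonempty values and closed graph, such that whenever $\mathbf{y}\in\mathcal{M}(\mathbf{x})$, either $f(\mathbf{y})<f(\mathbf{x})$, or $\mathbf{y}=\mathbf{x}$ and $\mathbf{x}$ is an (FO) point.

**Assumption 1** (Sufficient decrease)**.** *For some $\gamma>0$, we have $f(\mathbf{x})-f(\mathbf{y})\ge\gamma\|\mathbf{x}-\mathbf{y}\|^2$ whenever $\mathbf{x}\in C$ and $\mathbf{y}\in\mathcal{M}(\mathbf{x})$.*

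### 3.2 The TD Method and Its Relaxation

**Algorithm 1:** Two directions with tolerances

**Input.** $\mathbf{x}^0\in C$, $r>0$, a FOBO $\mathcal{M}$, and finite sets $T_k\subset[0,\infty)$ containing $0$.

**General step.**

Step 1. Choose $\mathbf{y}^k\in\mathcal{M}(\mathbf{x}^k)$.

Step 2. For each $\delta\in T_k$, choose

$$\mathbf{u}^{k,\delta}\in\operatorname*{argmin}_{\mathbf{d}\in A_\delta(\mathbf{x}^k)}f''(\mathbf{x}^k;\mathbf{d}),\qquad q_{k,\delta}\in\operatorname*{argmin}_{q\in[0,1]}f(\mathbf{x}^k+q\mathbf{u}^{k,\delta}).$$

Step 3. Let $\mathbf{x}^{k+1}$ minimize $f$ among $\mathbf{y}^k$ and the points $\mathbf{x}^k+q_{k,\delta}\mathbf{u}^{k,\delta}$, $\delta\in T_k$.

Ties may be broken arbitrarily. Two cases are of interest.

- The **TD method** of [2] is the case $T_k=\{0\}$ for all $k$.
- The **relaxed TD method** is the case in which each of the numbers $1,\frac12,\frac14,\dots$ belongs to $T_k$ for all sufficiently large $k$.

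## 4 Analysis of the Method

### 4.1 Building Blocks

**Assumption 2.** *For some $L>0$, we have $\|\nabla^2f(\mathbf{x})-\nabla^2f(\mathbf{y})\|\le L\|\mathbf{x}-\mathbf{y}\|$ for all $\mathbf{x},\mathbf{y}\in C$.*

Assumptions 1 and 2 are exactly the blanket assumptions of [2]. We also keep the optimality measures of that paper.

**Definition 4.1** (Optimality measures)**.** For $\mathbf{x}\in C$, define the nonnegative numbers

$$S(\mathbf{x})=\inf_{\mathbf{y}\in\mathcal{M}(\mathbf{x})}\|\mathbf{y}-\mathbf{x}\|,\qquad Q(\mathbf{x})=-\min_{\mathbf{d}\in A_0(\mathbf{x})}f''(\mathbf{x};\mathbf{d}),\qquad \mathcal{E}(\mathbf{x})=\max\{S(\mathbf{x}),Q(\mathbf{x})\}.$$

For a run of Algorithm 1, write $\Delta_k=f(\mathbf{x}^k)-f(\mathbf{x}^{k+1})$ and $\Delta=f(\mathbf{x}^0)-f_*$.

**Lemma 4.1** (Basic inequalities)**.** *Under Assumptions 1 and 2, every iteration of Algorithm 1 satisfies*

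$$\gamma S(\mathbf{x}^k)^2\le\gamma\|\mathbf{y}^k-\mathbf{x}^k\|^2\le\Delta_k, \tag{4.1}$$

*and, for all $\delta\in T_k$, $\mathbf{d}\in A_\delta(\mathbf{x}^k)$ and $t\in(0,1]$,*

$$-f''(\mathbf{x}^k;\mathbf{d})\le\frac{2(\Delta_k+\delta)}{t^2}+\frac{Lr^3t}{3}. \tag{4.2}$$

*Proof.* Since $f(\mathbf{x}^{k+1})\le f(\mathbf{y}^k)$, Assumption 1 gives (4.1).

For (4.2), let $\varphi(t)=f(\mathbf{x}^k+t\mathbf{u}^{k,\delta})$. Step 2 gives $\varphi'(0)\le\delta$ and $\varphi''(0)\le f''(\mathbf{x}^k;\mathbf{d})$. Assumption 2 gives $\varphi''(t)\le\varphi''(0)+Lr^3t$ on $[0,1]$. Integrating twice, and using $f(\mathbf{x}^{k+1})\le\varphi(t)$ and $t\delta\le\delta$, we get

$$-\Delta_k\le\varphi(t)-\varphi(0)\le\delta+\frac{t^2}{2}f''(\mathbf{x}^k;\mathbf{d})+\frac{Lr^3t^3}{6}.$$

This rearranges to (4.2). □

### 4.2 Convergence Properties

**Theorem 4.1** (Convergence properties)**.** *Suppose that Assumptions 1 and 2 hold, and let $\{(\mathbf{x}^k,\mathbf{y}^k)\}_{k\ge0}$ be generated by Algorithm 1. Then:*

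*(i) The values $f(\mathbf{x}^k)$ are non-increasing.*

*(ii) $\mathcal{E}(\mathbf{x}^k)\to0$.*

*(iii) If $\mathbf{x}^k\to\mathbf{x}^*$ along a subsequence, then $\mathbf{y}^k\to\mathbf{x}^*$ along that subsequence, and $\mathbf{x}^*$ is an (FO) point.*

*(iv) For the relaxed TD method, every such $\mathbf{x}^*$ is an (SO) point.*

*Proof.* (i) By (4.1), $\Delta_k\ge0$. Since $\sum_k\Delta_k\le\Delta$, we also have $\Delta_k\to0$.

(ii) By (4.1), $S(\mathbf{x}^k)\to0$. Taking $\delta=0$ and $\mathbf{d}=\mathbf{u}^{k,0}$ in (4.2) gives $\limsup_k Q(\mathbf{x}^k)\le Lr^3t/3$ for every $t\in(0,1]$. Hence $Q(\mathbf{x}^k)\to0$.

(iii) By (4.1), $\mathbf{y}^k-\mathbf{x}^k\to\mathbf{0}$. The graph of $\mathcal{M}$ is closed, so $\mathbf{x}^*\in\mathcal{M}(\mathbf{x}^*)$. By Definition 3.1, $\mathbf{x}^*$ is an (FO) point.

(iv) Let $\mathbf{d}$ be critical at $\mathbf{x}^*$, with $\|\mathbf{d}\|<r$. The direction $\mathbf{d}^k=\mathbf{x}^*+\mathbf{d}-\mathbf{x}^k$ is feasible at $\mathbf{x}^k$. Along the subsequence, $\mathbf{d}^k\to\mathbf{d}$ and $f'(\mathbf{x}^k;\mathbf{d}^k)\to0$.

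Fix $\delta=2^{-j}$ and $t\in(0,1]$. For all large $k$ in the subsequence, $\delta\in T_k$ and $\mathbf{d}^k\in A_\delta(\mathbf{x}^k)$. Applying (4.2) to $\mathbf{d}^k$ and passing to the limit gives

$$-f''(\mathbf{x}^*;\mathbf{d})\le\frac{2\delta}{t^2}+\frac{Lr^3t}{3}.$$

Letting $j\to\infty$ and then $t\to0$ yields $f''(\mathbf{x}^*;\mathbf{d})\ge0$. □

Positive tolerances are unnecessary if short critical directions can be followed both ways from nearby points. Strict complementarity ensures this for linear constraints; see [3, Proposition 3] for a related use of this condition.

**Corollary 4.1** (Nondegenerate limit points)**.** *Under Assumptions 1 and 2, let $\mathbf{x}^*$ be an accumulation point of the unmodified TD method. Suppose that, in a neighborhood of $\mathbf{x}^*$, the set $C$ is described by $\langle\mathbf{a}_i,\mathbf{x}-\mathbf{x}^*\rangle\le0$, $i=1,\dots,m$, and that*

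$$-\nabla f(\mathbf{x}^*)=\sum_{i=1}^m\lambda_i\mathbf{a}_i\quad\text{with all }\lambda_i>0.$$

*Then $\mathbf{x}^*$ is an (SO) point. In particular, every accumulation point in the interior of $C$ is an (SO) point.*

*Proof.* By Theorem 4.1(iii), $\mathbf{x}^*$ is an (FO) point. Let $\mathbf{d}$ be a sufficiently short critical direction. The numbers $\lambda_i\langle\mathbf{a}_i,\mathbf{d}\rangle$ are nonpositive and sum to zero, so they all vanish. Thus $\mathbf{x}^k\pm\mathbf{d}\in C$ when $\mathbf{x}^k$ is close to $\mathbf{x}^*$. One of $\pm\mathbf{d}$ then belongs to $A_0(\mathbf{x}^k)$, so $-f''(\mathbf{x}^k;\mathbf{d})\le Q(\mathbf{x}^k)$. Theorem 4.1(ii) now gives $f''(\mathbf{x}^*;\mathbf{d})\ge0$. At an interior (FO) point the gradient vanishes, so the hypotheses hold with $m=0$. □

The rate also follows from Lemma 4.1, with the trial step-size of [2] adjusted for $r$.

**Theorem 4.2** (Convergence rate and complexity)**.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $K\ge0$,*

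$$\min_{0\le k\le K}\mathcal{E}(\mathbf{x}^k)\le\max\left\{\frac{4\Delta}{K+1},\ \sqrt{\frac{\Delta}{\gamma(K+1)}},\ r^2\sqrt[3]{\frac{16L^2\Delta}{9(K+1)}}\right\}. \tag{4.3}$$

*Consequently, this minimum is at most $\epsilon>0$ whenever*

$$K+1\ge\max\left\{\frac{4\Delta}{\epsilon},\ \frac{\Delta}{\gamma\epsilon^2},\ \frac{16L^2r^6\Delta}{9\epsilon^3}\right\}.$$

*Proof.* Choose $k\le K$ with $\Delta_k\le\eta:=\Delta/(K+1)$. By (4.1), $S(\mathbf{x}^k)\le\sqrt{\eta/\gamma}$. If $Q:=Q(\mathbf{x}^k)>0$, apply (4.2) with $\delta=0$, $\mathbf{d}=\mathbf{u}^{k,0}$ and $t=\min\{1,3Q/(2Lr^3)\}$. Its last term is at most $Q/2$, so $t^2Q\le4\eta$. Thus $Q\le4\eta$ or $Q^3\le16L^2r^6\eta/9$, which proves (4.3). The complexity bound follows by requiring each term in (4.3) to be at most $\epsilon$. □

The bound in [2, Theorem 4.2] is (4.3) without the factor $r^2$. It therefore follows from (4.3) when $r\le1$.

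## 5 Implementation and Counterexamples

### 5.1 Implementation Aspects

For the relaxed method one can take $T_k=\{0\}\cup\{2^{-j}:0\le j\le m_k\}$, where the integers $m_k\ge0$ tend to infinity arbitrarily slowly. Iteration $k$ then requires $m_k+2$ quadratic subproblems and line searches, whereas TD requires one of each. The subproblems differ from that of TD only in the right-hand side of one linear constraint, and they remain hard in general. Neither $L$ nor $\gamma$ is an input. Note that Theorem 4.2 counts iterations rather than subproblems.

### 5.2 Counterexamples

All three examples use the unmodified TD method with the projected gradient map

$$\mathcal{M}(\mathbf{x})=\mathrm{P}_C(\mathbf{x}-s\nabla f(\mathbf{x})),\qquad 0<s\le\tfrac13.$$

In each, $f$ is bounded below on $C$, its Hessian is Lipschitz, and $\|\nabla^2f\|\le3$ on $C$.

The map $\mathcal{M}$ is continuous, and its fixed points are the (FO) points. For $\mathbf{y}=\mathcal{M}(\mathbf{x})$, the projection inequality gives $f'(\mathbf{x};\mathbf{y}-\mathbf{x})\le-\|\mathbf{y}-\mathbf{x}\|^2/s$. Hence

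$$f(\mathbf{x})-f(\mathbf{y})\ge\left(\tfrac1s-\tfrac32\right)\|\mathbf{y}-\mathbf{x}\|^2\ge\tfrac32\|\mathbf{y}-\mathbf{x}\|^2.$$

So $\mathcal{M}$ is a FOBO, and all the assumptions of [2] hold with $\gamma=3/2$.

**Example 5.1** (Failure of [2, Theorem 4.1(iii)])**.** Let $r>0$ be arbitrary, and let

$$C=[0,1]^2,\qquad f(\mathbf{x})=\tfrac13x_1^3+x_1(1-x_1)x_2-\tfrac12x_2^2.$$

The Hessian

$$\nabla^2f(\mathbf{x})=\begin{pmatrix}2x_1-2x_2&1-2x_1\\1-2x_1&-1\end{pmatrix}$$

is affine in $\mathbf{x}$, and its absolute row sums are at most $3$ on $C$.

Consider $\mathbf{x}=(\tau,0)$ with $0<\tau<\frac12$, where $\nabla f(\mathbf{x})=(\tau^2,\tau(1-\tau))$. Any $\mathbf{d}=(-a,b)\in A_0(\mathbf{x})$ satisfies $b\ge0$ and $\tau a\ge(1-\tau)b$. In particular, $a\ge0$. Using $\tau a\ge(1-\tau)b$ twice,

$$f''(\mathbf{x};\mathbf{d})=2\tau a^2-2(1-2\tau)ab-b^2\ \ge\ 2\tau ab-b^2\ \ge\ (1-2\tau)b^2.$$

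If $b=0$, then $f''(\mathbf{x};\mathbf{d})=2\tau a^2$. Thus every nonzero $\mathbf{d}\in A_0(\mathbf{x})$ has positive curvature, and the direction subproblem has the unique solution $\mathbf{0}$. The method therefore moves to the strictly better point $\mathcal{M}(\mathbf{x})=(\tau-s\tau^2,0)$.

Starting from $(\tau_0,0)$ with $0<\tau_0<\frac12$, the iterates are $\mathbf{x}^k=(\tau_k,0)$, where $\tau_{k+1}=\tau_k-s\tau_k^2$. This positive decreasing sequence tends to $0$, so both $\mathbf{x}^k$ and $\mathbf{y}^k$ tend to the origin. However,

$$\nabla f(\mathbf{0})=\mathbf{0},\qquad (0,1)\in C,\qquad f''(\mathbf{0};(0,1))=-1.$$

**The limit is not an (SO) point.** Moreover, $Q(\mathbf{x}^k)=0$ for all $k$ while $Q(\mathbf{0})>0$, contrary to [2, Lemma 4.3].

In this example $C$ is polyhedral and strict complementarity fails. The next example has the opposite features.

**Example 5.2** (Strict complementarity alone is insufficient)**.** Let

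$$C=\{\mathbf{x}\in\mathbb{R}^2 : x_1\ge-1,\ x_2\ge(\max\{x_1,0\})^2\},\qquad f(\mathbf{x})=x_2-\tfrac34x_1^2,$$

so that $f\ge-\frac34$ on $C$. Write $\mathbf{p}(\tau)=(\tau,\tau^2)$, and consider $\mathbf{x}=\mathbf{p}(\tau)$ with $0<\tau\le\min\{1,r\}$.

*Second-order step.* If $\mathbf{z}-\mathbf{x}\in A_0(\mathbf{x})$, then $0\le z_2\le\frac32\tau z_1-\frac12\tau^2$. Hence $z_1>0$, and

$$z_1^2\le z_2\le\tfrac32\tau z_1-\tfrac12\tau^2.$$

This forces $z_1\in[\tau/2,\tau]$. The curvature $-\frac32(z_1-\tau)^2$ is therefore uniquely minimized at $\mathbf{z}=\mathbf{p}(\tau/2)$, which satisfies $\|\mathbf{z}-\mathbf{x}\|\le\tau\le r$ and $f'(\mathbf{x};\mathbf{z}-\mathbf{x})=0$. Since $f$ is quadratic, the line search returns $\mathbf{z}$.

*First-order step.* Put $\mathbf{w}=\mathbf{x}-s\nabla f(\mathbf{x})=(\tau+\frac32s\tau,\ \tau^2-s)$. The function $\sigma\mapsto\sigma-w_1+2\sigma(\sigma^2-w_2)$ is negative at $0$ and equals $s\tau/2$ at $\tau$. It thus has a root $\sigma\in(0,\tau)$, and for this root

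$$\mathbf{w}-\mathbf{p}(\sigma)=\frac{w_1-\sigma}{2\sigma}\,(2\sigma,-1).$$

This vector is an outer normal to $C$ at $\mathbf{p}(\sigma)$, so $\mathcal{M}(\mathbf{x})=\mathbf{p}(\sigma)$.

Since $f(\mathbf{p}(\tau))=\tau^2/4$, the next iterate is $\mathbf{p}(\min\{\sigma,\tau/2\})$. The iterates therefore converge to the origin. There the only active constraint, $(\max\{x_1,0\})^2-x_2\le0$, has multiplier $1$, so strict complementarity holds. Yet the direction $(-1,0)$ is critical and has curvature $-\frac32$, so the origin is not an (SO) point.

**Example 5.3** (The rate must depend on $r$)**.** Let $C=\mathbb{R}$, $f(x)=\cos x$, $x^0=0$ and $r=3$. Then $L=1$, $\Delta=2$ and $\mathcal{E}(x^0)=Q(0)=9$. For $K=0$, the bound of [2, Theorem 4.2] is

$$\max\left\{8,\ \sqrt{4/3},\ \sqrt[3]{32/9}\right\}=8<9.$$
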